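# Near-Optimum Integrated Link Scheduling and Power Control for Planar Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of choosing time slots and transmit powers for $n$ links so that all signal-to-interference-plus-noise ratio (SINR) requirements are met in the shortest frame. The nodes lie in the plane, the path loss exponent $\alpha>2$ is fixed, and all receivers have the same noise power and the same fixed threshold $\gamma>1$. Let $T^*$ be the optimum frame length and $h\le n$ the number of binary scales among the link lengths. For every fixed $\varepsilon\in(0,1)$, we compute in expected polynomial time a frame of $(1+\varepsilon)T^*+O(\min\{T^*,\log 2h\})$ slots that respects the power limit and meets the threshold $(1-\varepsilon)\gamma$. If power is unlimited, or if every link has a fixed margin over noise, we meet $\gamma$ itself with $(2+\varepsilon)T^*+O(\min\{T^*,\log 2h\})$ slots. We also prove that the first result cannot be obtained without relaxing the threshold, unless NP = RP: for an absolute constant $c_*>0$, it is NP-hard to distinguish $T^*=n/3$ from $T^*\ge(1+c_*)n/3$.**

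***Index Terms*—Approximation algorithms, linear programming, link scheduling, power control, SINR model.**

## I. INTRODUCTION

Wireless links that are far enough apart can share a time slot, and power control enlarges the family of link sets that can do so. Behzad, Rubin and Chakravarty [1] call the task of serving all links in the fewest slots the *integrated link scheduling and power control problem* (ILSP). They express it exactly as a mixed integer linear program, which they solve for up to 30 links, and they give a polynomial heuristic without a worst-case guarantee. They prove NP-completeness by a reduction from edge coloring in which the threshold and the power limit are zero.

With arbitrary gains the problem contains graph coloring, so later guarantees rely on geometry. Kesselheim [2], [3] approximates the largest feasible set within a constant factor, also under a power limit. This gives an $O(\log n)$ ratio for the frame length. In interference-limited networks, Halldórsson and Tonoyan [4] achieve $O(\log^*\Delta)$, where $\Delta$ is the ratio of the longest link length to the shortest. They also show that their conflict graph formulations can do no better. These are the best published ratios known to us.

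Lin and Schalekamp [5] prove NP-hardness in the plane for unlimited power, $\alpha\ge3$ and unit threshold. Their gap is between three and four slots, so it does not exclude a ratio that tends to one as frames grow. The lack of stronger geometric lower bounds is noted in [4].

In this paper, we bound the asymptotic ratio from both sides. We assume planar nodes, a fixed exponent $\alpha>2$, a fixed common threshold $\gamma>1$, and common noise. Put

$$E=\min\{T^*,\log 2h\},\qquad\text{where } h\le\min\{n,\,2+\log_2\Delta\}.$$

1) If the threshold may be lowered to $(1-\varepsilon)\gamma$, then $(1+\varepsilon)T^*+O(E)$ slots can be found in expected polynomial time, under any power limit (Theorem 7).

2) If power is unlimited or every link has a fixed margin over noise, then $(2+\varepsilon)T^*+O(E)$ slots can be found at the exact threshold (Theorem 9).

3) At the exact threshold, asymptotic ratios below an absolute constant $1+c_*$ are NP-hard to achieve (Theorem 10).

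The leading factors do not depend on $\alpha$ or $\gamma$, and the additive term is $O(\log\log 4\Delta)$.

The main step describes a slot, with arbitrarily small loss, by bounded local patterns together with one additive budget per link endpoint. Charging short links to longer ones goes back to [2], where it is accurate up to a constant factor. We also use grid shifting [6], patterns as in bin packing [7], and the algorithmic local lemma [8]. Splitting a slot to raise its SINR is the signal strengthening idea of [9].

Section II gives the model. Section III describes the local structure of a slot, Section IV gives the linear program, and Section V rounds it. Section VI treats the exact threshold, and Section VII concludes.

## II. SYSTEM MODEL

The set $L$ consists of $n$ links, with repetitions allowed. Link $i$ has sender $s_i\in\mathbb R^2$, receiver $r_i\in\mathbb R^2$ and length $l_i=|s_i-r_i|>0$. The gain is $G(y,x)=|y-x|^{-\alpha}$, the noise power is $\eta>0$, and the power limit is $P_{\max}\in(0,\infty]$. We assume $\gamma\eta l_i^\alpha\le P_{\max}$ for all $i$, since otherwise no frame exists. The number of distinct values $\lceil\log_2l_i\rceil$ is $h$. In the algorithms, an arithmetic operation or an evaluation of a power or logarithm counts as one step.

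*Definition 1.* A set $S\subseteq L$ is a *$\gamma$-feasible* transmission scenario if its links share no node and there are finite powers $0<p_i\le P_{\max}$ with

$$p_il_i^{-\alpha}\ge\gamma\Big(\eta+\sum_{j\in S\setminus\{i\}}p_jG(s_j,r_i)\Big),\qquad i\in S.\tag{1}$$

The optimum $T^*$ is the least number of such sets that partition $L$.

With $b=\gamma/(1+\gamma)>1/2$, relation (1) reads

$$p_i\ge b\,l_i^\alpha\,\Phi(r_i),\qquad \Phi(x)=\eta+\sum_{j\in S}p_jG(s_j,x).\tag{2}$$

If (1) has a nonnegative solution, then its equality version has one, and this is the componentwise least solution [1, Fact 1]. Hence any feasible slot can be given the strongly Pareto optimal powers required in [1] by solving a linear system.

*Lemma 1.* Let $i\ne j$ belong to a $\gamma$-feasible set, with $l_j\le l_i$. Then each endpoint of $i$ is at distance at least $(\gamma^{1/\alpha}-1)l_j$ from each endpoint of $j$.

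*Proof.* Multiplying the two inequalities (1) gives $|s_i-r_j|\,|s_j-r_i|\ge\gamma^{2/\alpha}l_il_j$. Suppose an endpoint of $i$ and an endpoint of $j$ are $xl_j$ apart. The triangle inequality bounds the left side by $(1+x)^2l_il_j$ if both are senders or both are receivers, and by $x(2+x)l_il_j$ otherwise. ■

## III. THE LOCAL STRUCTURE OF A TRANSMISSION SCENARIO

Fix $\varepsilon\in(0,1)$. We choose five constants, in this order:

1) $\delta>0$, small in terms of $\varepsilon$ and $\gamma$. In particular $e^{5\delta}<2b$ and $e^{10\delta}\le3/2$.

2) $\kappa\le\delta/20$, with $1/\kappa$ an integer.

3) A small $\theta>0$.

4) An integer $M\ge(2/\delta)\big(3+2^{\alpha+3}/(\delta\theta)\big)$.

5) A large integer multiple $g$ of $1/\kappa$.

The letter $K$ denotes constants that depend only on $\alpha,\gamma,\delta,\kappa$ and may change between occurrences. We take $\theta$ so small that every $K\theta$ below is much smaller than both $\delta$ and $2-e^{5\delta}/b$. An $o(1)$ term tends to zero as $g\to\infty$, uniformly over instances. Constants in $O(\cdot)$ may depend on all these parameters.

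### A. Cells and Clumps

A *class* is a pair $c=(c',c'')$ of integers with $0\le c'<M$ and $0\le c''<1/\kappa$. There are $J=M/\kappa$ classes, and we fix one for this section.

For $t\in\mathbb Z$, put $\lambda_t=g^{Mt+c'}$. Tile the plane by half-open squares of side $\lambda_t$, with a corner at $c''\kappa\lambda_t(1,1)$. These are the *cells of level $t$*. The *core* of a cell consists of its points at distance at least $\kappa\lambda_t$ from its boundary.

Link $i$ is *placed* in a cell of level $t$ if both endpoints lie in the core and

$$g^2\lambda_{t-1}\le l_i\le\lambda_t/g .$$

The link and its endpoints then have level $t$. A cell is *occupied* if some link of $L$ is placed in it. At most $h$ levels contain occupied cells.

Since $\alpha>2$, every point $z$ and every $R\ge0$ satisfy

$$\sum_Q\lambda_t^\alpha\operatorname{dist}(z,\operatorname{core}Q)^{-\alpha}\le K(1+R/\lambda_t)^{2-\alpha},\tag{3}$$

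where $Q$ ranges over the cells of level $t$ with $z\notin Q$ and $\operatorname{dist}(z,Q)\ge R$.

*Definition 2.* A set $S$ of placed links is *spread* if, for every $t$, any two of its $2|S|$ endpoints that have levels at least $t$ are at least $g\lambda_{t-1}$ apart. The links of $S$ placed in one cell form a *clump*.

By Lemma 1, a $\gamma$-feasible set of placed links is spread, even with $3g$ in place of $g$.

### B. Walks and Charges

Give each link of a spread set a weight $a_j>0$. A *walk* is a sequence of links $j_1,\dots,j_m$ with $m\ge1$. Repetitions, including consecutive ones, are allowed. Its weight is

$$a_{j_1}G(s_{j_1},r_{j_2})\,a_{j_2}\cdots G(s_{j_{m-1}},r_{j_m})\,a_{j_m}.$$

Its weight *from $y$ to $x$* has the additional factors $G(y,r_{j_1})$ and $G(s_{j_m},x)$.

For a clump $C$, let $u_j$ and $u_j^*$ be the total weights of the walks in $C$ that end and start at $j$, respectively. Thus $u$ is the least nonnegative solution of

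$$u_j=a_j\Big(1+\sum_{i\in C}u_iG(s_i,r_j)\Big).\tag{4}$$

Put $\chi_C=\sum_ju_j=\sum_ju_j^*$. A clump of level $t$ is *quiet* if $\chi_C\le\theta\lambda_t^\alpha$. Its *charges* on a sender $y$ and on a receiver $x$ of higher level are

$$w_C(y)=\sum_{j\in C}G(y,r_j)u_j^*,\qquad w_C(x)=\sum_{j\in C}u_jG(s_j,x).$$

The charge of a quiet clump in cell $Q$ on an endpoint $z\notin Q$ is at most

$$\bar w_Q(z)=\theta\lambda_t^\alpha\operatorname{dist}(z,\operatorname{core}Q)^{-\alpha}.$$

For $z\in Q$ we set $\bar w_Q(z)=\infty$. We treat noise as a sender $\infty$ of infinite level, with power $\eta$, $G(\infty,\cdot)=1$ and $w_C(\infty)=0$.

*Lemma 2.* Let the clumps of level $t$ of a spread set be quiet. Let $y$ be a sender, possibly $\infty$, and $x$ a receiver, both of level above $t$. Let $X\,G(y,x)$ be the total weight from $y$ to $x$ of all walks through links of level $t$. Put $B=\prod_C(1+w_C(y))(1+w_C(x))$, taken over the clumps of level $t$. Then

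$$e^{-\delta}(B-1)-\xi\le X\le e^{\delta}(B-1)+\xi,\qquad \xi=K\big(\lambda_t/|y-x|\big)^{(\alpha-2)/2}.$$

*Proof.* See Appendix A. ■

For an endpoint $z$ of level at least $t$, let $A_t(z)=\prod(1+w_C(z))$, taken over the clumps of level below $t$. We write $A(z)$ when $t$ is the level of $z$.

Given $\beta>0$, let $G_t(y,x)$ be $G(y,x)$ plus the total weight from $y$ to $x$ of all walks through links of level below $t$, computed with the weights $\beta l_j^\alpha$ instead of $a_j$.

*Lemma 3.* Let the clumps of level below $t$ of a spread set be quiet. Let $y$ be a sender and $x$ a receiver, both of level at least $t$.

(a) If $a_j\le e^{-2\delta}\beta l_j^\alpha A(s_j)A(r_j)$ for all links of level below $t$, then $G_t(y,x)\ge e^{-\delta/2}A_t(y)G(y,x)A_t(x)$.

(b) If $a_j\ge e^{2\delta}\beta l_j^\alpha A(s_j)A(r_j)$ for all those links, then $G_t(y,x)\le e^{\delta/2}A_t(y)G(y,x)A_t(x)$.

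*Proof.* We prove both bounds by induction on $t$, with $\delta/2$ replaced by

$$\xi_t=\sum_{t'<t}K\big(\lambda_{t'}/|y-x|\big)^{(\alpha-2)/2}.$$

Since $|y-x|\ge g\lambda_{t-1}$, we have $\xi_t=o(1)\le\delta/2$. The bounds are trivial when no link has level below $t$.

Grouping walks by their visits to level $t$ gives

$$G_{t+1}(y,x)=G_t(y,x)+\sum G_t(y,r_{j_1})\,\beta l_{j_1}^\alpha\,G_t(s_{j_1},r_{j_2})\cdots\beta l_{j_m}^\alpha\,G_t(s_{j_m},x),\tag{5}$$

where the sum is over walks in level $t$.

In case (b), apply the induction hypothesis to the $m+1$ factors $G_t$ of a summand. Since $(m+1)\delta/2-2m\delta\le-\delta$, the summand is at most $e^{-\delta}A_t(y)A_t(x)$ times the $a$-weight of its walk from $y$ to $x$. Therefore

$$\frac{G_{t+1}(y,x)}{A_t(y)G(y,x)A_t(x)}\le e^{\xi_t}(1+e^{-\delta}X)\le e^{\xi_t}(B+\xi)\le e^{\xi_t+\xi}B .$$

In case (a), the same quotient is at least

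$$e^{-\xi_t}(1+e^\delta X)\ge e^{-\xi_t}(B-2\xi)\ge e^{-\xi_t-4\xi}B.$$

Finally, $A_t(y)A_t(x)B=A_{t+1}(y)A_{t+1}(x)$. ■

### C. Zones and Owners

Put $H=h^{1/(\alpha-2)}$. The *zone* of an endpoint $z$ of level $t'$ consists of the occupied cells $Q$ of levels $t<t'$ with

$$\operatorname{dist}(z,Q)\le\min\{H\lambda_t,\lambda_{t'-1}\}.$$

A zone has $O(hH^2)$ cells, all lying within $3\lambda_{t'-1}$ of $z$.

In a spread set, distinct endpoints of equal level therefore have disjoint zones. The *owner* of a cell is the endpoint of lowest level whose zone contains it, if there is one. By the same distance bound, every endpoint $z$ owns each occupied cell of lower level that contains $z$.

*Lemma 4.* Let $z$ be an endpoint of a spread set. Suppose all clumps of lower level are quiet and their links have $a_j\ge l_j^\alpha/3$. Let $V(z)$ be the sum of their charges on $z$. Let $U(z)$ be the sum of $\bar w_Q(z)$ over the occupied cells of lower level that $z$ does not own. Then

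$$U(z)\le K\theta+o(1)V(z).$$

*Proof.* Let $z$ have level $t_0$. By (3), the cells outside its zone contribute at most

$$K\theta\Big(hH^{2-\alpha}+\sum_{t<t_0}(\lambda_t/\lambda_{t_0-1})^{\alpha-2}\Big)\le K\theta .$$

Each remaining cell is owned by an endpoint $z'$ of some link $j$ of level $t'<t_0$. Put $d=|z-z'|\ge g\lambda_{t'-1}$. The zone of $z'$ has at most $K(\lambda_{t'-1}/\lambda_t)^2$ cells of level $t$, each at distance at least $d/2$ from $z$. Together they contribute at most $K(\lambda_{t'-1}/d)^\alpha$ to $U(z)$.

Link $j$ contributes at least $a_j(d+l_j)^{-\alpha}$ to $V(z)$. The ratio of the two contributions is at most $K(\lambda_{t'-1}/l_j+\lambda_{t'-1}/d)^\alpha=o(1)$. Summing over $z'$ uses each link at most twice. ■

*Theorem 5.* Let $S$ be spread, and let each endpoint $z$ carry a *label* $\mu(z)\in[1,e^{4\delta}/b]$. Put $a_j=e^{-10\delta}b\,l_j^\alpha\mu(s_j)\mu(r_j)$. Suppose that

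1) every clump is quiet;

2) $\eta u_j\le\mu(s_j)P_{\max}$ for every link $j$;

3) every endpoint $z$ satisfies $\sum\ln(1+w_C(z))\le\ln\mu(z)+\delta/2$, where the sum is over the clumps in cells owned by $z$.

Then $S$ is $(1-\varepsilon)\gamma$-feasible.

*Proof.* By condition 3, the charges on $z$ from its own cells sum to at most 1, so $V(z)\le1+U(z)$. Both quantities are finite, and Lemma 4 gives $U(z)\le\delta/2$. Hence

$$A(z)\le e^\delta\mu(z)\le e^{5\delta}/b<2,$$

and Lemma 3(b) applies with $\beta=e^{-14\delta}b$.

Let $p_j$ be $\eta$ times the total weight of all walks in $S$ that end at $j$, computed with the weights $\beta l_i^\alpha$. If finite, these powers satisfy $p_j=\beta l_j^\alpha\Phi(r_j)$. By (2), they meet the threshold $\beta/(1-\beta)$, which is at least $(1-\varepsilon)\gamma$ for small $\delta$. We show, by decreasing level, that they are finite and at most $P_{\max}$.

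Let $j$ have level $t$. Cut each walk after its last link of higher level, if any, and expand the remainder as in (5). Lemma 3(b) gives

$$\mu(s_j)p_j\le e^{-2\delta}q_j,\qquad q_j=\sum_yA_t(y)p_y\sum_{j_1,\dots,j_m=j}G(y,r_{j_1})\,a(j_1,\dots,j_m).\tag{6}$$

Here $y$ ranges over $\infty$ and the senders of higher level, the inner sum is over walks in level $t$, and $a(\cdot)$ is the walk weight. Indeed, there are $m$ factors $e^{\delta/2}$, each link before the last contributes at most $e^{-2\delta}a_i$, and the last contributes $A(r_j)\beta l_j^\alpha\le e^{-3\delta}a_j/\mu(s_j)$.

Write $q(C)=\sum_{j\in C}q_j$. By (3), the other clumps of level $t$, with powers $q$, produce a field of at most $K\lambda_t^{-\alpha}\max_{C'}q(C')$ at each receiver of $C$. Cutting a walk where it last enters $C$ gives

$$q(C)\le F_C+K\theta\max_{C'}q(C'),\qquad F_C=\eta\chi_C+\sum_{y\ne\infty}A_t(y)p_yw_C(y).$$

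The same inequality holds for walks with a bounded number of changes of clump, whose total is finite. Passing to the limit yields

$$\max_Cq(C)\le(1+K\theta)\max_CF_C<\infty.$$

If $t$ is the highest level of $S$, then $F_C\le\theta\lambda_t^\alpha\eta$, so the field from other clumps is at most $K\theta\eta$. Thus $q_j\le(1+K\theta)\eta u_j$. Condition 2 and (6) give $p_j\le P_{\max}$.

Otherwise some link is longer than $\lambda_t$, so $\eta\chi_C\le\theta P_{\max}$. Each cell of level $t$ contains at most one sender of higher level. If $y$ is the one in the cell of $C$, then $A_t(y)w_C(y)\le A(y)-1\le e^{5\delta}/b-1$. The lattice sum in (3) bounds the total of $A_t(y)w_C(y)$ over the other senders by $K\theta$. Consequently

$$p_j\le q(C)\le(e^{5\delta}/b-1+K\theta)P_{\max}\le P_{\max}.\qquad ■$$

## IV. LINEAR PROGRAMMING FORMULATION

From now on, labels are powers of $e^\delta$ in $[1,e^{4\delta}/b]$, and cells of different classes are regarded as distinct.

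Consider an occupied cell $Q$ of level $t$. A *type* is a link whose endpoints are points of $\lambda_{t-1}\mathbb Z^2$ in the core of $Q$, together with two labels. Its weight is $e^{-9\delta}b\,l^\alpha\mu(s)\mu(r)$. A labeled link placed in $Q$ obtains its type by rounding both endpoints to the nearest lattice points. These lie in the core, because the corners of the core are lattice points.

*Definition 3.* A *pattern* in $Q$ is a possibly empty set $\pi$ of types with three properties: its $2|\pi|$ endpoints are pairwise at least $2g\lambda_{t-1}$ apart; it is quiet as a clump; and $\eta u_j\le\mu(s_j)P_{\max}$ for every $j\in\pi$.

A constant $\Pi$ bounds both the number of patterns in a cell and their sizes.

Rounding to the lattice changes any distance of at least $g\lambda_{t-1}$ by a factor $e^{o(1)}$. A walk with $m$ links involves at most $2m$ gains. We shall use the following consequence in both directions:

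> (R) When passing between links and their types, a decrease of every weight by a factor $e^{-\delta+o(1)}$ or more ensures that $u$, $\chi$ and the charges do not increase.

*Definition 4.* A *plan* for a link consists of a class in which it is placed, a label for each endpoint, and an option for each endpoint $z$ in each cell $Q$ of its zone. The options are:

- leave $Q$ *open*, at price $\bar w_Q(z)$;
- *host* a pattern $\pi$, at price $\ln(1+w_\pi(z))$. This is allowed if $z$ is at least $2g\lambda_{t-1}$ from all endpoints of $\pi$, where $t$ is the level of $Q$.

Prices are rounded up to multiples of $\delta/n$. The prices paid by $z$ must total at most $\ln\mu(z)$.

The program chooses a probability distribution over the plans of each link, together with nonnegative numbers $k_c$ and $N_{Q,\pi}$. Let $Y_{Q,\pi}$ count the endpoints that host $\pi$ in $Q$, and let $Y_{Q,\tau}$ count the links of type $\tau$ in $Q$. The program is

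$$\text{Minimize}\quad k=\sum_ck_c\tag{7}$$

subject to the following, for every class $c$ and each of its occupied cells $Q$:

$$\sum_\pi N_{Q,\pi}\le k_c,\tag{8}$$

$$\mathbb E\,Y_{Q,\pi}\le N_{Q,\pi}\quad\text{for every pattern }\pi,\tag{9}$$

$$\mathbb E\,Y_{Q,\tau}\le\sum_{\pi\ni\tau}N_{Q,\pi}\quad\text{for every type }\tau.\tag{10}$$

This program has a formulation of polynomial size. List the cells of a link's two zones in a fixed order. Its plans are then the source-to-sink paths of an acyclic graph whose vertices record the class, the labels, the current cell and the amount spent. A distribution is a unit flow, and the expectations are sums of flow variables.

*Theorem 6.* The optimum of (7)–(10) satisfies $k\le T^*/(1-\delta)$.

*Proof.* Take a slot $S$ of an optimum frame, with powers $p$ and field $\Phi$. In a given class, call a placed link $j$ of level $t$ *crowded* if the senders of $S$ within $2\lambda_t$ of $r_j$ have total power above $(\delta\theta/4)\lambda_t^\alpha\Phi(r_j)$. Let $S_c$ consist of the links of $S$ that are placed and not crowded in class $c$.

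*Each link belongs to $S_c$ for at least $(1-\delta)J$ classes.* The length condition for placement fails for at most three values of $c'$. For any other $c'$, placement fails only if the sender is within $2\kappa\lambda_t$ of a grid line. This excludes at most ten values of $c''$.

Let $P_m$ be the total power within $2g^m$ of $r_j$. Exchanging the order of summation gives

$$\sum_{m\in\mathbb Z}P_mg^{-m\alpha}\le2^{\alpha+1}\Phi(r_j).$$

So crowding occurs for at most $2^{\alpha+3}/(\delta\theta)$ exponents $m$, and each exponent determines $c'$. The claim follows from the choice of $\kappa$ and $M$.

*The clumps of $S_c$ are quiet.* By increasing level, define

$$a_j=e^{-2\delta}b\,l_j^\alpha A(s_j)A(r_j).$$

Suppose the clumps below level $t$ are quiet, and let $C$ have level $t$. Put $q_i=A(s_i)p_i$. Substitute (2) repeatedly for the links of $S_c$ of lower level, and apply Lemma 3(a) with $\beta=b$. For $j\in C$ this gives

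$$\Phi(r_j)\ge\eta\,G_t(\infty,r_j)+\sum_{i\in C}p_iG_t(s_i,r_j)\ge e^{-\delta/2}A(r_j)\Big(\eta+\sum_{i\in C}q_iG(s_i,r_j)\Big).$$

Keeping only the term $i=j$ and using (2), we obtain

$$A(s_j)A(r_j)\le e^{\delta/2}/b<2.\tag{11}$$

Since $j$ is not crowded, $q(C)=\sum_{i\in C}q_i\le(\delta\theta/2)\lambda_t^\alpha\Phi(r_j)$. Using (2) again, together with $e^{2\delta}\ge e^{\delta/2}+\delta$,

$$q_j\ge e^{2\delta}a_j\frac{\Phi(r_j)}{A(r_j)}\ge a_j\Big(\eta+\frac{q(C)}{\theta\lambda_t^\alpha}+\sum_{i\in C}q_iG(s_i,r_j)\Big).$$

The minimality in (4) implies $q_j\ge\big(\eta+q(C)/(\theta\lambda_t^\alpha)\big)u_j$. Summing over $j$ shows that $C$ is quiet. It also follows that $\eta u_j\le A(s_j)P_{\max}$.

*Each link of $S_c$ has a plan.* Let $\mu(z)$ be the least power of $e^\delta$ that is at least $e^{2\delta}A(z)$. By (11), this is a valid label. The weight of the type of $j$ is at most $e^{-\delta+o(1)}a_j$. By (R) and Lemma 1, the types of the clump in a cell $Q$ form a pattern $\pi_Q$ whose charges are no larger than those of the clump. If there is no clump in $Q$, put $\pi_Q=\emptyset$.

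Let each endpoint $z$ host $\pi_Q$ in the cells it owns, which Lemma 1 permits, and leave the rest of its zone open. Since $V(z)\le A(z)-1\le1$, Lemma 4 gives $U(z)\le\delta$. A zone has at most $n$ cells, so rounding the prices adds at most $\delta$. The total price is thus at most $\ln A(z)+2\delta\le\ln\mu(z)$.

*The solution.* Each link chooses uniformly among the classes in which it received a plan. Each choice has probability at most $\omega=1/((1-\delta)J)$. Put $k_c=\omega T^*$, and let $N_{Q,\pi}$ be $\omega$ times the number of optimum slots with $\pi_Q=\pi$. In a given cell, a slot has at most one owner and at most one link of each type. Hence (8)–(10) hold, and $k=T^*/(1-\delta)$. ■

## V. THE ROUNDING ALGORITHM

*Theorem 7.* Fix $\alpha>2$, $\gamma>1$ and $\varepsilon\in(0,1)$. For every instance of the model in Section II, one can compute in expected polynomial time a partition of $L$ into at most

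$$(1+\varepsilon)T^*+O(\min\{T^*,\log2h\})$$

sets, each of which is $(1-\varepsilon)\gamma$-feasible.

*Proof.* We solve (7)–(10), build two frames, and return the shorter. Stages A and B build the first, and stage C builds the second.

### A. Sampling Stage

Each link draws a plan independently. The counts in a cell $Q$ of level $t$ depend only on links that, in the class of $Q$, have level at least $t$ and an endpoint within $H\lambda_t$ of $Q$. By Lemma 1, each optimum slot contains $O(H^2)$ such links. Each link affects $O(hH^2)$ cells. Therefore each count shares a link with at most $D=O(hH^4T^*)$ other counts. The algorithm computes such a bound $D\ge1$ directly.

Put

$$\varepsilon'=\frac{\delta}{J\Pi},\qquad \Lambda=\varepsilon'k+\frac3{\varepsilon'}\ln\big(e(D+1)\big).$$

Each count $Y$ is a sum of independent indicators and has mean at most $k$. The Chernoff bound gives

$$\Pr[Y>\mathbb EY+\Lambda]\le e^{-\Lambda^2/(2k+\Lambda)}\le\frac1{e(D+1)}.$$

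The theorem of Moser and Tardos [8] applies to events determined by independent variables, where each event has probability at most $1/(e(D+1))$ and shares variables with at most $D$ others. It finds an assignment that avoids all the events, after an expected number of resamplings no larger than the number of events.

We thus obtain plans for which, with $\bar N_{Q,\pi}=\lceil N_{Q,\pi}+\Lambda\rceil$,

$$Y_{Q,\pi}\le\bar N_{Q,\pi},\qquad Y_{Q,\tau}\le\sum_{\pi\ni\tau}\bar N_{Q,\pi}.\tag{12}$$

A type that belongs to no pattern has probability zero, by (10).

### B. Assignment Stage

Give class $c$ its own $\max_Q\sum_\pi\bar N_{Q,\pi}$ slots. By (8) and Theorem 6, the total number of slots is at most

$$k+J\Pi(\Lambda+1)\le(1+\delta)k+O(\log(2hT^*))\le(1+\varepsilon)T^*+O(\log2h).$$

Process the occupied cells of each class by decreasing level, keeping every slot spread. At a cell $Q$, the owner in each slot is already determined, since it has higher level.

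If that owner hosts $\pi$, give the slot the pattern $\pi$. By (12), at most $\bar N_{Q,\pi}$ slots receive $\pi$ in this way. Give patterns to the remaining slots so that every $\pi$ occurs at least $\bar N_{Q,\pi}$ times. Then, for each type $\tau$, put the links of type $\tau$ into distinct slots whose pattern contains $\tau$. This is possible by (12).

Each slot remains spread. The new endpoints are separated from each other by Definition 3, and from endpoints outside $Q$ by the border around the core. An endpoint of higher level inside $Q$ owns $Q$ and cannot leave it open, so it is separated from them by the hosting condition.

We now apply Theorem 5 to each slot. Its weights are $e^{-\delta+o(1)}$ times the weights of the types. Conditions 1 and 2 follow from Definition 3 and (R). For a clump $C$ in a cell owned by $z$, the quantity $\ln(1+w_C(z))$ is at most the price $z$ paid for that cell, under either option. This gives condition 3.

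### C. Short Frames

Assign each link to a class that it chooses with probability at least $1/J$. Call a cell in the zone of an endpoint $z$ *closed* for $z$ if, conditioned on that class, $z$ leaves it open with probability below $1/2$. The budget of $z$ implies that the other cells of its zone have $\sum\bar w_Q(z)\le2$.

By (8)–(10), each cell is closed for at most $2Jk$ endpoints and contains at most $J\Pi k$ assigned links. Process links by decreasing level. With $O(T^*)$ slots per class, each link can enter a slot that has no other link placed in its cell and no endpoint for which that cell is closed.

These slots are spread, because a cell containing an endpoint of higher level is closed for it. Give all endpoints label 1. Every clump is now a single link, with

$$u_j=u_j^*\le\gamma l_j^\alpha=o(1)\,\theta\lambda_t^\alpha.$$

Conditions 1 and 2 of Theorem 5 follow. The charges on an endpoint from its zone total $o(1)$, which gives condition 3. The second frame therefore has $O(T^*)$ slots, each $(1-\varepsilon)\gamma$-feasible. ■

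## VI. THE EXACT THRESHOLD

An instance has *margin* $\sigma>0$ if $P_{\max}\ge(1+\sigma)\gamma\eta l_i^\alpha$ for all $i$. This includes $P_{\max}=\infty$. Raising the power limit by a factor $1+\sigma$ gives any instance this margin and does not increase $T^*$.

*Lemma 8.* There is an $\varepsilon_0=\varepsilon_0(\alpha,\gamma,\sigma)>0$ such that, in every instance with margin $\sigma$, each $\gamma$-feasible set splits into two $(1+\varepsilon_0)\gamma$-feasible sets.

*Proof.* We take $\varepsilon_0\le\sigma$, so we may assume the set has at least two links. Let $p$ satisfy (1) with equality, and let $I_i$ be the interference at $r_i$. Put

$$m_{ij}=\frac{p_jG(s_j,r_i)}{\eta+I_i}\ \ (j\ne i),\qquad m_{ii}=0,\qquad \iota_i=\sum_jm_{ij}=\frac{I_i}{\eta+I_i}.$$

*The partition.* We begin with the majority coloring argument of Knox and Šámal [10]. Let $\rho>0$ be stationary for the stochastic matrix $(m_{ij}/\iota_i)$. Choose three color classes $V_1,V_2,V_3$ that minimize the sum of $\rho_im_{ij}/\iota_i$ over pairs of equal color. The pairs involving $i$ have total $2\rho_i$, and by minimality at most a third of this is monochromatic. Thus at most $2\iota_i/3$ of row $i$ lies in the class of $i$.

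Put $V_1$ and $V_2$ on opposite sides. Put each $i\in V_3$ opposite to whichever of $V_1,V_2$ carries more of its row. Let $Z$ be the matrix $(m_{ij})$ with all entries between opposite sides set to zero, and let $f_i$ be the amount removed from row $i$.

For $i\in V_3$ we have $f_i\ge\iota_i/6$. A row of $Z$ indexed by $V_1$ or $V_2$ has at most $2/3$ in its own class and the rest in $V_3$. Hence

$$\|Z\|_\infty\le1,\qquad \|Z^2\|_\infty\le\tfrac23+\tfrac13\cdot\tfrac56=\tfrac{17}{18}.$$

*The powers.* Put $\nu=\mathbf1-\iota=(I-Z)\mathbf1-f$. For small $\varepsilon_0$, the vector

$$y=\sum_{m\ge0}(1+\varepsilon_0)^{m+1}Z^m\nu$$

is finite and satisfies $y=(1+\varepsilon_0)(\nu+Zy)$. So the powers $y_ip_i$ meet the threshold $(1+\varepsilon_0)\gamma$ on both sides. Since $\sum_mZ^m\nu=\mathbf1-\sum_mZ^mf$,

$$y_i\le1-(f+Zf)_i+O(\varepsilon_0).\tag{13}$$

The power limit is therefore respected unless $p_i>P_{\max}/(1+\sigma/2)$. For such a link $i$, it suffices to bound $(f+Zf)_i$ below by a positive constant.

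The margin gives $I_i\ge c_1\eta$ with $c_1=\sigma/(2+\sigma)$. Order the other links by the distance of their senders from $r_i$, and let $\mathcal J$ be the shortest initial segment that carries at least $5I_i/6$. We claim that $\iota_j\ge c_2$ for all $j\in\mathcal J$, where $c_2>0$ is a constant.

Define $R$ by $P_{\max}=\gamma\eta R^\alpha$, so that all lengths are at most $R$. Put $d=(12\gamma/c_1)^{1/\alpha}>1$.

- If $|s_j-r_i|\le dR$, then $I_j\ge p_i((d+2)R)^{-\alpha}$, which is at least a constant times $\eta$.
- Otherwise $j$ contributes at most $I_i/12$ to $I_i$, so the senders after $j$ contribute at least $I_i/12$. Each of them is at most three times as far from $r_j$ as from $r_i$. Thus $I_j\ge3^{-\alpha}I_i/12$.

This proves the claim. If $i\in V_3$, then $f_i\ge\iota_i/6$. Otherwise at least $\iota_i/6$ of row $i$ lies on links of $\mathcal J$ outside the class of $i$. Each of these is on the opposite side or has $f_j\ge c_2/6$. In both cases $(f+Zf)_i\ge\iota_ic_2/36$, and (13) gives $y_i\le1$ for small $\varepsilon_0$. ■

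*Theorem 9.* Fix $\alpha>2$, $\gamma>1$, $\sigma>0$ and $\varepsilon\in(0,1)$. For every instance of the model in Section II with margin $\sigma$, one can compute in expected polynomial time a frame of at most

$$(2+\varepsilon)T^*+O(\min\{T^*,\log2h\})$$

$\gamma$-feasible slots, each with strongly Pareto optimal powers.

*Proof.* By Lemma 8, the optimum at threshold $(1+\varepsilon_0)\gamma$ is at most $2T^*$. Apply Theorem 7 at that threshold with accuracy $\min\{\varepsilon/2,\ \varepsilon_0/(1+\varepsilon_0)\}$. Then solve (1) with equality in every slot. ■

The leading factor in Theorem 9 cannot be brought arbitrarily close to one.

*Theorem 10.* There is an absolute constant $c_*>0$ such that, for all rational $\alpha>2$ and $\gamma>1$, it is NP-hard to distinguish instances with $T^*=n/3$ from instances with $T^*\ge(1+c_*)n/3$. This holds with distinct endpoints, $\Delta\le2$ and $P_{\max}=\infty$.

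*Proof.* See Appendix B. ■

*Corollary 10.1.* Unless P = NP, no deterministic polynomial algorithm always returns a $\gamma$-feasible frame of length $(1+c_*/2)T^*+o(n)$. The same holds for expected polynomial time unless NP = RP.

## VII. CONCLUSIONS

Consider planar networks with fixed $\alpha>2$, common noise and a fixed common threshold $\gamma>1$. Any fixed SINR slack allows the optimum frame length to be approached within a factor $1+\varepsilon$, plus $O(\log 2h)$ slots. Without slack, and with a fixed margin over noise, we obtain the factor $2+\varepsilon$ with the same additive term, while factors below $1+c_*$ are NP-hard.

Three questions remain: the exact asymptotic ratio, whether the additive term can be made independent of $h$, and whether Theorem 9 needs the margin. The constants in our algorithm are very large, and we make no claim of practical efficiency.

## APPENDIX A

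*Proof of Lemma 2.* Scale so that $\lambda_t=1$. First let $y$ be finite, and put $R=|y-x|\ge g$.

For cells whose centers are $d$ apart, put $\Gamma(Q,Q')=(1+d)^{-\alpha}$. A point or a clump stands for its cell. Then

$$\sum_{Q'}\Gamma(Q,Q')\le K,\qquad\sum_{Q''}\Gamma(Q,Q'')\Gamma(Q'',Q')\le K\Gamma(Q,Q').\tag{14}$$

The second bound holds because one of the two distances in each summand is at least half the distance from $Q$ to $Q'$. Gains between different clumps are at most $K\Gamma$. Also $w_C(z)\le K\theta\,\Gamma(z,C)$ unless $z$ lies in the cell of $C$.

Put $W_z=\sum_Cw_C(z)$ and $Y=(1+W_y)(1+W_x)-1$. All but one of the terms of $W_z$ sum to at most $K\theta$. Hence $\prod_C(1+w_C(z))\le1+(1+K\theta)W_z$, and

$$Y\le B-1\le(1+K\theta)Y.\tag{15}$$

Call a clump *near* $z$ if its cell is within $\sqrt R$ of $z$. By (3), the clumps that are not near $z$ contribute at most $\xi_0=R^{-(\alpha-2)/2}$ to $W_z$. Define $Y'$ like $Y$, using near clumps only. Then

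$$(1-\xi_0)Y-2\xi_0\le Y'\le Y.$$

Cut each walk into maximal runs inside one clump, and call the resulting sequence $C_1,\dots,C_m$ its *itinerary*. The *main* itineraries are $(C)$ with $C$ near $y$ or near $x$, and $(C,C')$ with $C$ near $y$ and $C'$ near $x$. A walk with a main itinerary has exactly one step from the vicinity of $y$ to that of $x$, and the gain of this step is $(1+o(1))G(y,x)$. These walks therefore contribute $(1+o(1))Y'$ to $X$. With (15), this proves the lower bound.

For the upper bound, consider first the itineraries $(C)$ with $C$ near neither point. The cell of $C$ is at least $R/3$ from $x$ or from $y$. So $C$ contributes at most $K(w_C(y)+w_C(x))$ to $X$, and these itineraries together contribute at most $K\xi_0$.

Next fix $m\ge2$, $C_1=C$ and $C_m=C'$. Each interior run contributes at most $\theta$. By (14), these itineraries have total weight from $y$ to $x$ at most

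$$K(K\theta)^{m-2}\,w_C(y)\,\Gamma(C,C')\,w_{C'}(x).\tag{16}$$

Suppose $C$ and $C'$ are the clumps in the cells of $y$ and $x$. Then $m=2$ gives a main itinerary, and the terms with $m\ge3$ contribute at most $K\theta W_yW_x$ to $X$.

For every other pair, sum (16) over $m$. One of the three distances between the centers of the consecutive cells $y,C,C',x$ is at least $R/4$.

- If it is the first, then $w_C(y)\le K\theta G(y,x)$. Summing over $C$ by (14), and then over $C'$, gives a contribution to $X$ of at most $K\theta W_x$.
- If it is the last, we get $K\theta W_y$ by symmetry.
- If it is the middle one, then $\Gamma(C,C')\le KG(y,x)$. The products $w_C(y)w_{C'}(x)$ over these pairs sum to at most $K\theta(W_y+W_x)$.

Altogether $X\le(1+o(1)+K\theta)Y+K\xi_0$, and (15) gives the upper bound.

The argument uses only that $y$ differs from the endpoints and that $|y-x|\ge g$. Let $y$ tend to infinity. The finitely many ratios $G(y,r_j)/G(y,x)$ tend to 1, and $w_C(y)$ tends to 0. This gives the case $y=\infty$. ■

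## APPENDIX B

*Proof of Theorem 10.* Notation in this appendix is local. We use the following theorem of Petrank [11]. There are constants $B$ and $c_0>0$ such that, for three-dimensional matching with three sets of $q$ elements and each element in at most $B$ triples, it is NP-hard to distinguish instances with a perfect matching from instances whose matchings all have at most $(1-c_0)q$ triples. We may assume that every element lies in a triple. Let $m\le Bq$ be the number of triples.

We encode matching by sums, using marked and unmarked copies as in [12]. Woeginger [13] used a numerical encoding for the analogous question in vector packing.

*From matching to sums.* Give each element $a$ a positive multiple $\psi_a$ of 10, so that no nontrivial signed sum of at most six of these numbers, with repetitions allowed, vanishes. When the numbers are chosen one at a time, only $O(q^5)$ values are excluded at each step. So they can be taken of size $O(q^5)$.

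Make one copy of each element for every triple containing it. Mark one copy with $\epsilon=1$ and give the others $\epsilon=0$. For triples $t=(a,b,c)$, form three lists of $2m$ integers:

1) $a^\epsilon=\psi_a+\epsilon$ and $c^\epsilon=\psi_c-2\epsilon$, one for each copy;

2) $b^\epsilon=\psi_b+\epsilon$ for each copy, and $v_t=\psi_a+\psi_b-\psi_c+2$ for each $t$;

3) $u_{ab}^0=-\psi_a-\psi_b$ and $u_{ab}^1=-\psi_a-\psi_b-2$, one of each for each $t$.

A *group* consists of one entry from each list, with sum zero. By the choice of $\psi$, the only groups are

$$(a^\epsilon,b^\epsilon,u_{ab}^\epsilon)\qquad\text{and}\qquad(c^\epsilon,v_t,u_{ab}^{1-\epsilon})\ \text{ with }t=(a,b,c).$$

A perfect matching partitions all entries into groups: use $\epsilon=1$ for its triples and $\epsilon=0$ for the others.

Conversely, suppose disjoint groups leave $k$ entries of each list uncovered. Select $t$ if $v_t$ is grouped with a marked copy $c^1$. At least $q-k$ triples are selected, and their third elements are distinct.

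Suppose the pair $(a,b)$ lies in $d$ triples, of which $d'$ are selected. At most $d-d'$ of the $d$ entries $u_{ab}^1$ are grouped with some $v_t$. We can therefore assign to the selected triples distinct entries $u^1_{ab}$ that are not grouped in this way. Discard the at most $k$ triples whose entry is uncovered. For each remaining triple, the entry is grouped with $a^1$ and $b^1$. These triples form a matching of size at least $q-2k$. In a no-instance, it follows that

$$k\ge c_0q/2\ge c_0m/(2B).\tag{17}$$

*From sums to links.* Identify the plane with $\mathbb C$. Choose $R>1$ with

$$\gamma\Big(\frac{(R-1)^2}{R^2+R+1}\Big)^{\alpha/2}=\frac12.$$

This is possible because the left side increases from 0 to $\gamma$, with positive derivative for $R>1$. For $j=1,2,3$ and small parameters $x_j,y_j$, consider the links

$$s_j=e^{\mathrm i(2\pi j/3+x_j)},\qquad r_j=(R+y_j)\,e^{\mathrm i(2\pi j/3-x_j)}.$$

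For $j\ne j'$ put $A_{jj'}=\gamma l_j^\alpha G(s_{j'},r_j)$, and put $A_{jj}=0$. When all parameters are zero, the off-diagonal entries equal $1/2$.

For small parameters, every pair of these links is feasible. The triple is feasible exactly when $I-A$ is a nonsingular M-matrix. As its smaller principal minors are positive, this means

$$F:=1-\det(I-A)=\sum_{j<j'}A_{jj'}A_{j'j}+A_{12}A_{23}A_{31}+A_{13}A_{32}A_{21}<1 .$$

We have $F(0)=1$. By symmetry and Taylor's theorem,

$$F=1+c_1\sum_jy_j+c_2\sum_jx_j^2+c_3\sum_{j<j'}x_jx_{j'}+O(|x|^3+|x||y|+|y|^2).$$

Here $c_1>0$, because increasing all $y_j$ equally amounts to increasing $R$.

To find $c_3$, put $\phi(\vartheta)=-\frac\alpha2\ln(1+R^2-2R\cos\vartheta)$ and evaluate its derivatives at $2\pi/3$. At $y=0$, the length $l_j$ is even in $x_j$, and

$$\ln G(s_{j\pm1},r_j)=\phi\big(2\pi/3\pm(x_j+x_{j\pm1})\big).$$

The term $A_{jj'}A_{j'j}$ contributes $\phi''/2$ to the coefficient of $x_jx_{j'}$. The two cubic terms together contribute $\phi'^2+\phi''/4$, and their linear parts cancel. Since

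$$\phi''=\frac{\alpha R}{2(R^2+R+1)}+\frac{3\alpha R^2}{2(R^2+R+1)^2}>0,$$

we get $c_3=\phi'^2+\frac34\phi''>0$.

Let $W$ bound the absolute values of all entries, and let $\tau$ be a sufficiently small constant times $W^{-3}$. For each entry $w$ of list $j$, create a link of family $j$ with

$$x=\tau w,\qquad y=\frac{(c_3/2-c_2)x^2-c_3\tau^2/12}{c_1}.$$

Move the endpoints by at most $\tau^3$ to distinct rational points with $O(\log q)$ bits. Three links from different families, with entries $w_1,w_2,w_3$, then satisfy

$$F=1+\frac{c_3\tau^2}{2}\Big((w_1+w_2+w_3)^2-\frac12\Big)+O(\tau^3W^3).$$

They are therefore feasible exactly when their entries form a group. For two links of the same family, the product of the two normalized cross gains is close to $\gamma^2>1$, so they cannot share a slot. All lengths are close to $R-1$, so $\Delta\le2$.

There are $n=6m$ links, and each slot holds at most three. A yes-instance has $T^*=2m=n/3$. In a no-instance, a frame with $2m-k$ slots of three links needs at least $3k/2$ further slots. By (17),

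$$T^*\ge2m+\frac k2\ge\Big(1+\frac{c_0}{8B}\Big)\frac n3 .$$

The theorem holds with $c_*=c_0/(8B)$. ■
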